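\documentclass[10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Uball}{\mathbb B}
\newcommand{\nullv}{\mathbf 0}
\newcommand{\graph}{\operatorname{gph}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\clco}{\operatorname{clco}}
\newcommand{\Equi}{\mathcal{SE}}
\newcommand{\Kmap}{\mathcal K}
\newcommand{\MPEC}{{\rm MPEC}}
\newcommand{\VEP}{{\rm VEP}}
\newcommand{\mf}{\varsigma}
\newcommand{\ball}[2]{{\rm B}(#1;#2)}
\newcommand{\dist}[2]{\operatorname{dist}(#1;#2)}
\newcommand{\Ncone}[2]{{\rm N}(#1;#2)}
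\newcommand{\Ucone}[2]{{\rm N}^\flat(#1;#2)}
\newcommand{\DK}{{\rm D}^*\Kmap(\bar w)}

\title[A short proof of an optimality condition for MPECs]
{On a short proof of an optimality condition for mathematical
programs with strong vector equilibrium constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
This note gives a short proof of Uderzo's necessary optimality
condition for programs constrained by the strong solutions of a
parametric vector equilibrium problem. The error bound needed for
penalization comes from the Weierstrass theorem. One auxiliary variable
then turns the penalized objective into a sum to which the ordinary
subdifferential sum rule applies. Ekeland's principle, strong slopes and
the calculus of marginal functions are no longer invoked. The argument
works under weaker hypotheses and gives a sharper conclusion.
\end{abstract}

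\maketitle


\section{Introduction and problem statement}

In a mathematical program with equilibrium constraints, a leader selects
a parameter $\xi$, and the follower variable $x$ has to solve an
equilibrium problem depending on that choice. The programs studied here
have the form
$$
  \min\varphi(\xi,x)\quad\hbox{subject to}\quad
  x\in\Equi(\xi),\ \xi\in\Omega,
  \leqno(\MPEC)
$$
where $\varphi:\R^p\times\R^n\to\R$, the set $\Omega\subseteq\R^p$ is
closed, and $\Equi(\xi)$ is the solution set of the strong vector
equilibrium problem
$$
  \hbox{find $x\in\Kmap(\xi)$ with $f(\xi,x,z)\in C$ for all
  $z\in\Kmap(\xi)$.}
  \leqno(\VEP(\xi))
$$
The lower-level data are a mapping $f:\R^p\times\R^n\times\R^n\to\R^m$,
a nontrivial closed convex pointed cone $C\subset\R^m$, and a set-valued
mapping $\Kmap:\R^p\rightrightarrows\R^n$.

Optimality conditions in terms of coderivatives are classical when the
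lower level is a variational inequality (see, for instance,
\cite{YeYe97}). For $(\MPEC)$ such a condition was established by Uderzo
\cite[Theorem 3.5]{Uder23}, whose proof is the only one known to us.
(Statements of \cite{Uder23} are numbered as in its arXiv version.) Its
plan is to prove an error bound, to penalize the constraints, and to
subdifferentiate. The error bound rests on a slope criterion in complete
metric spaces \cite[Proposition 3.1]{Uder22}, hence on Ekeland's
principle, and on a comparison of slopes with Fr\'echet subgradients
\cite{Ioff00}. The penalization uses a theorem from \cite{FacPan03}, for
which $\graph\Equi$ is first shown to be closed. The last stage requires
semicontinuity and subgradient estimates for the distance to a moving
set, $(\xi,x)\mapsto\dist{x}{\Kmap(\xi)}$. The estimates are drawn from
the marginal function rule \cite[Theorem 4.1]{Mord18}, after checking
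that the projectors onto $\Kmap(\xi)$ are locally bounded.

The purpose of this note is to carry out Uderzo's plan without these
ingredients. Two observations suffice. First, the error bound can be read
off from a single minimizer of a coercive function. Second, the distance
to the moving set need not be subdifferentiated jointly in $(\xi,x)$. It
occurs only on the larger side of an inequality, so it may be replaced by
$\|x-z\|$, with $z\in\Kmap(\xi)$ as a new variable. As a by-product, the
upper semicontinuity and $C$-boundedness hypotheses of \cite{Uder23}
disappear, two further hypotheses are weakened, and the conclusion is
strengthened.

The devices employed have well-known precedents. Using compactness in
place of Ekeland's principle in finite dimensions is the idea of
Hiriart-Urruty \cite{Hiri83}. Penalization by a distance function is due
to Clarke \cite[Proposition 2.4.3]{Clar83}. Reinstating the inner variable
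of an infimum is how marginal function rules are usually derived (compare
\cite[Theorem 10.13]{RocWet98}), and the effect of making such variables
explicit is studied in general by Benko and Mehlitz \cite{BenMeh21}.

Section \ref{Sect:2} fixes the notation, proves one semicontinuity lemma
and lists the textbook rules that are taken for granted. Section
\ref{Sect:3} contains the proof and two examples on the role of the
qualification conditions. It ends with a direct derivation of the second
optimality condition in \cite{Uder23}, which concerns smooth and concave
data.


\section{Notation and preliminaries}\label{Sect:2}

All spaces, including products, are finite-dimensional and Euclidean. The
symbols $\nullv$, $\Uball$ and $\ball{x}{r}$ denote the origin, the closed
unit ball, and the closed ball with center $x$ and radius $r$. For a set
$S$, the distance from $x$ to $S$ is $\dist{x}{S}$, the set of points of
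$S$ nearest to $x$ is $\Pi(x;S)$, and the closed convex hull is $\clco S$.
The indicator function $\iota_S$ equals $0$ on $S$ and $+\infty$
elsewhere. Throughout,
$$
  w=(\xi,x),\qquad \bar w=(\bar\xi,\bar x),\qquad
  \widetilde\Omega=\Omega\times\R^n,\qquad
  F=\widetilde\Omega\cap\graph\Equi,
$$
so that $F$ is the feasible region of $(\MPEC)$. As in \cite{Uder23}, it
is always assumed that
$$
  \Kmap\hbox{ has closed graph and nonempty values,}
  \leqno(\mathcal A)
$$
and constraint violation is measured by
$$
  \nu(\xi,x)=\sup_{z\in\Kmap(\xi)}\dist{f(\xi,x,z)}{C},
  \qquad
  \mf(\xi,x)=\nu(\xi,x)+\dist{x}{\Kmap(\xi)}.
$$
Both functions take values in $[0,+\infty]$ and vanish on $\graph\Equi$.

Subtransversality will be used in its metric form (see
\cite[Theorem 1(ii)]{KrLuTh18} for the equivalence with the geometric
one).

\begin{definition}[Subtransversality]
Two sets $S_1$ and $S_2$ are {\it subtransversal} at
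$\bar s\in S_1\cap S_2$, with constant $\kappa>0$, if
$$
  \dist{s}{S_1\cap S_2}\le\kappa\max\{\dist{s}{S_1},\dist{s}{S_2}\}
$$
for all $s$ near $\bar s$.
\end{definition}

\subsection{Elements of Set-Valued Analysis}

The mapping $\Kmap$ is lower semicontinuous (l.s.c.) if, whenever
$\xi_k\to\xi$, every $z\in\Kmap(\xi)$ is a limit of points
$z_k\in\Kmap(\xi_k)$. The mapping $f$ is $C$-upper semicontinuous
($C$-u.s.c.) if, for every point $s$ and every $\epsilon>0$, one has
$f(s')\in f(s)+\epsilon\Uball-C$ for all $s'$ near $s$. The next statement
is \cite[Lemma 2.3]{Uder23}. A direct proof is included, along the lines
of \cite[Lemma 2.1]{Uder22}.

\begin{lemma}[Semicontinuity of $\nu$]\label{lem:lsc}
If $\Kmap$ is l.s.c.\ and $f$ is $C$-u.s.c., then $\nu$ is l.s.c.
\end{lemma}

\begin{proof}
Let $w_k=(\xi_k,x_k)\to w$, $z\in\Kmap(\xi)$ and $\epsilon>0$. Choose
$z_k\in\Kmap(\xi_k)$ with $z_k\to z$. For large $k$ one has
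$f(w,z)\in f(w_k,z_k)+C+\epsilon\Uball$. Since $C+C\subseteq C$, this
gives
$$
  \dist{f(w,z)}{C}\le\dist{f(w_k,z_k)}{C}+\epsilon\le\nu(w_k)+\epsilon.
$$
As $z$ and $\epsilon$ are arbitrary, $\nu(w)\le\liminf_k\nu(w_k)$.
\end{proof}

\subsection{Elements of Nonsmooth Analysis}

Let $S$ be locally closed around $\bar s\in S$. The basic (Mordukhovich)
normal cone $\Ncone{\bar s}{S}$ consists of all limits of vectors
$t_k(s_k-s_k')$, where $t_k\ge0$, $s_k\to\bar s$ and $s_k'\in\Pi(s_k;S)$.
For a function $\psi$ finite at $\bar s$, and for $\bar w\in\graph\Kmap$,
the basic subdifferential, the singular subdifferential and the
coderivative are
\begin{align*}
  \partial\psi(\bar s)&=\{a:\ (a,-1)\in
     \Ncone{(\bar s,\psi(\bar s))}{\epi\psi}\},\\
  \partial^\infty\psi(\bar s)&=\{a:\ (a,0)\in
     \Ncone{(\bar s,\psi(\bar s))}{\epi\psi}\},\\
  \DK(v)&=\{u:\ (u,-v)\in\Ncone{\bar w}{\graph\Kmap}\}.
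\end{align*}
Subdifferentials are empty where the function is infinite, and
$\partial_x\nu(\xi,x)$ means $\partial\nu(\xi,\cdot)(x)$. For a nonempty
closed set $S$, put
$$
  \Ucone{x}{S}=\begin{cases}
    \Ncone{x}{S}\cap\Uball, & \hbox{if } x\in S,\\
    (x-\Pi(x;S))/\dist{x}{S}, & \hbox{if } x\notin S.
  \end{cases}
$$

On convex functions $\partial$ is the subdifferential of convex analysis,
and $\partial(t\psi)=t\partial\psi$ for $t>0$. Adjoining a variable on
which $\psi$ does not depend appends a null component to its basic and
singular subgradients. Apart from these elementary properties, only the
following standard facts are needed.

\begin{itemize}
\item[(F1)] {\it Fermat rule for a sum}
\cite[Theorem 10.1 and Corollary 10.9]{RocWet98}. Let
$\psi_1,\dots,\psi_k$ be functions from a Euclidean space to
$\R\cup\{+\infty\}$, finite at $\bar s$ and l.s.c.\ around it, whose sum
has a local minimum at $\bar s$. Suppose that vectors
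$a_i\in\partial^\infty\psi_i(\bar s)$ can add up to $\nullv$ only if all
of them are null. Then
$\nullv\in\partial\psi_1(\bar s)+\dots+\partial\psi_k(\bar s)$.

\item[(F2)] {\it Lipschitz functions} \cite[Theorem 9.13]{RocWet98}. If
$\psi$ is Lipschitz around $\bar s$, then
$\partial^\infty\psi(\bar s)=\{\nullv\}$ and
$\partial\psi(\bar s)\ne\varnothing$.

\item[(F3)] {\it Distances and indicators}
\cite[Example 8.53 and Exercise 8.14]{RocWet98}. If $S$ is nonempty and
closed, then $\partial\dist{\cdot}{S}(x)=\Ucone{x}{S}$ for every $x$, and
$\partial\iota_S(x)=\partial^\infty\iota_S(x)=\Ncone{x}{S}$ for $x\in S$.
\end{itemize}


\section{Optimality conditions via an auxiliary variable}\label{Sect:3}

The first step is to bound the distance from $\graph\Equi$ by means of
$\mf$.

\begin{lemma}[Local error bound]\label{lem:erbo}
Let $\nu$ be l.s.c., let $\bar w\in\graph\Equi$ and let $\gamma>0$.
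Suppose that
\begin{equation}\label{eq:gamma}
  \left[\partial_x\nu(\xi,x)+\Ucone{x}{\Kmap(\xi)}\right]
  \cap\gamma\Uball=\varnothing
\end{equation}
for all $(\xi,x)\notin\graph\Equi$ near $\bar w$. Then, for all $w$ near
$\bar w$,
\begin{equation}\label{eq:erbo}
  \gamma\dist{w}{\graph\Equi}\le\mf(w).
\end{equation}
\end{lemma}

\begin{proof}
Let \eqref{eq:gamma} hold on $\ball{\bar w}{2r}\setminus\graph\Equi$, and
suppose that \eqref{eq:erbo} fails at some
$w=(\xi,x)\in\ball{\bar w}{r}$. The function
$$
  \nu(\xi,\cdot)+\dist{\cdot}{\Kmap(\xi)}+\gamma\|\cdot-x\|
$$
is l.s.c.\ and coercive, and its value at $x$ is $\mf(w)<+\infty$. It
therefore has a minimizer $y\in\R^n$, and
$$
  \|y-x\|\le\mf(w)/\gamma<\dist{w}{\graph\Equi}\le r.
$$
Hence $(\xi,y)\in\ball{\bar w}{2r}\setminus\graph\Equi$. Two of the three
summands are Lipschitz, so (F1)--(F3) give
$\nullv\in\partial_x\nu(\xi,y)+\Ucone{y}{\Kmap(\xi)}+\gamma\Uball$. This
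contradicts \eqref{eq:gamma}.
\end{proof}

The optimality condition now takes one more application of (F1).

\begin{theorem}[General necessary optimality condition]\label{thm:main}
Let $\bar w$ be a local solution to $(\MPEC)$. Suppose that:
\begin{itemize}
\item[(i)] $\varphi$ is Lipschitz around $\bar w$, with constant $\ell>0$;
\item[(ii)] $\Kmap$ is l.s.c.\ and $f$ is $C$-u.s.c.;
\item[(iii)] $\widetilde\Omega$ and $\graph\Equi$ are subtransversal at
$\bar w$, with constant $\kappa$;
\item[(iv)] $[-\partial^\infty\nu(\bar w)]\cap
[\DK(\nullv)\times\{\nullv\}]=\{\nullv\}$;
\item[(v)] for some $\gamma>0$, condition \eqref{eq:gamma} holds at all
$(\xi,x)\notin\graph\Equi$ near $\bar w$.
\end{itemize}
Then, for every $\lambda\ge\ell\kappa$, there exists $v\in\Uball$ such
that
\begin{equation}\label{eq:main}
\begin{split}
  \nullv\in\partial\varphi(\bar w)
  &+\lambda\left[(\Ncone{\bar\xi}{\Omega}\cap\Uball)\times\{\nullv\}\right]\\
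  &+\frac\lambda\gamma\left[\partial\nu(\bar w)
   +\bigl(\DK(v)\times\{-v\}\bigr)\right].
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:lsc} and \ref{lem:erbo}, $\nu$ is l.s.c.\ and
\eqref{eq:erbo} holds near $\bar w$. Let $r>0$ be small and
$w=(\xi,x)\in\ball{\bar w}{r}$. By local optimality and (i), every
$w'\in F\cap\ball{\bar w}{2r}$ satisfies
$\varphi(\bar w)\le\varphi(w')\le\varphi(w)+\ell\|w-w'\|$. The remaining
points of $F$ are farther from $w$ than $\bar w$ is. Taking the infimum
over $w'$, and then using (iii) and \eqref{eq:erbo}, one finds for every
$z\in\Kmap(\xi)$
$$
  \varphi(\bar w)-\varphi(w)\le\ell\dist{w}{F}
  \le\lambda\dist{\xi}{\Omega}
  +\frac\lambda\gamma\bigl[\nu(w)+\|x-z\|\bigr].
$$
Thus $(\bar\xi,\bar x,\bar x)$ is a local minimizer of
$$
  (\xi,x,z)\mapsto\frac\gamma\lambda\varphi(\xi,x)
  +\gamma\dist{\xi}{\Omega}+\|x-z\|+\nu(\xi,x)+\iota_{\graph\Kmap}(\xi,z),
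$$
since the last four terms vanish at that point.

Rule (F1) applies to this sum. Indeed, the first three terms are locally
Lipschitz and the last two are l.s.c. The singular subgradients of the
last two have the form $(a,b,\nullv)$ with
$(a,b)\in\partial^\infty\nu(\bar w)$, and $(u,\nullv,-c)$ with
$u\in\DK(c)$. If these add up to $\nullv$, then $b=c=\nullv$ and $a=-u$,
so (iv) forces $a=u=\nullv$.

Hence five basic subgradients, one for each term, add up to $\nullv$. That
of $\|x-z\|$ is $(\nullv,-v,v)$ for some $v\in\Uball$. The only other term
involving $z$ is the indicator, whose subgradient must therefore be
$(u,\nullv,-v)$ with $u\in\DK(v)$. The $(\xi,x)$-components now read
$$
  \nullv\in\frac\gamma\lambda\partial\varphi(\bar w)
  +\gamma\left[(\Ncone{\bar\xi}{\Omega}\cap\Uball)\times\{\nullv\}\right]
  +\partial\nu(\bar w)+(u,-v).
$$
Multiplication by $\lambda/\gamma$ gives \eqref{eq:main}.
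\end{proof}

Uderzo's theorem is a special case. In its statement, a set $S$ is called
$C$-bounded when $S\setminus C$ is bounded.

\begin{corollary}[{\cite[Theorem 3.5]{Uder23}}]\label{cor:uderzo}
Let $\bar w$ be a local solution to $(\MPEC)$ and let $\rho>0$. Suppose
that:
\begin{itemize}
\item[(a)] $\varphi$ is Lipschitz around $\bar w$;
\item[(b)] $\Kmap$ is continuous and $f$ is $C$-u.s.c.;
\item[(c)] $\widetilde\Omega$ and $\graph\Equi$ are subtransversal at
$\bar w$;
\item[(d)] $[-\partial^\infty\nu(\bar w)]\cap
[\DK(\Uball)\times\Uball]=\{\nullv\}$;
\item[(e)] for some $\gamma>0$, condition \eqref{eq:gamma} holds for all
$\xi\in\ball{\bar\xi}{\rho}$ and $x\in\R^n\setminus\Equi(\xi)$;
\item[(f)] for each $\xi\in\ball{\bar\xi}{\rho}$, the set
$f(\xi,x,\Kmap(\xi))$ is $C$-bounded for some $x\in\Kmap(\xi)$.
\end{itemize}
Then, for some $\lambda>0$,
\begin{equation}\label{eq:uderzo}
\begin{split}
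  \nullv\in\partial\varphi(\bar w)
  &+\lambda\left[(\Ncone{\bar\xi}{\Omega}\cap\Uball)\times\{\nullv\}\right]\\
  &+\frac\lambda\gamma\left[\partial\nu(\bar w)
   +\bigl(\DK(\Uball)\times\Uball\bigr)\right].
\end{split}
\end{equation}
\end{corollary}

\begin{proof}
For every $v\in\Uball$ one has
$\DK(v)\times\{-v\}\subseteq\DK(\Uball)\times\Uball$. So (a)--(e) imply
(i)--(v), respectively, and \eqref{eq:main} implies \eqref{eq:uderzo}.
Hypothesis (f) is not needed.
\end{proof}

\begin{remark}
Condition \eqref{eq:main} is strictly stronger than \eqref{eq:uderzo},
because the same $v$ occurs in both factors. For instance, let
$\Omega=\R^p$, $\Kmap\equiv\R^n$, $f\equiv\nullv$ and $\varphi\in C^1$.
Then $\DK(v)$ is $\{\nullv\}$ for $v=\nullv$ and is empty otherwise. Hence
\eqref{eq:main} says that $\nabla\varphi(\bar w)=\nullv$, whereas
\eqref{eq:uderzo} holds for some $\lambda$ as soon as
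$\nabla_\xi\varphi(\bar w)=\nullv$.
\end{remark}

Neither of the qualification conditions (iii) and (iv) can be omitted from
Theorem \ref{thm:main}, even if only \eqref{eq:uderzo} is sought.

\begin{example}
Let $p=n=2$, $m=1$, $C=[0,+\infty)$ and $f(\xi,x,z)=-|x_1-\xi_1^{1/3}|$,
with the real cube root. Then $\nu(\xi,x)=|x_1-\xi_1^{1/3}|$, which does
not depend on $\xi_2$. Complete the data in one of two ways:
\begin{itemize}
\item[(1)] $\Omega=\{\xi:\ \xi_1=\xi_2^3\}$, $\Kmap\equiv\R^2$ and
$\varphi(\xi,x)=\xi_2-x_1$;
\item[(2)] $\Omega=\R^2$, $\Kmap(\xi)=\R\times\{\xi_1^{1/3}+\xi_2\}$ and
$\varphi(\xi,x)=\xi_2+x_1-x_2$.
\end{itemize}
In both cases (i) and (ii) hold, and $\varphi$ vanishes on $F$, so
$\bar w=\nullv$ is a solution. Moreover,
$\partial_x\nu(\xi,x)\subseteq\R\times\{0\}$ and
$\Ucone{x}{\Kmap(\xi)}\subseteq\{0\}\times\R$. Off $\graph\Equi$, at least
one of these sets consists of a unit vector, so (v) holds with
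$\gamma=1/2$. Hypothesis (iv) holds in case (1), where
$\DK(\nullv)=\{\nullv\}$. Hypothesis (iii) holds in case (2), where
$\widetilde\Omega$ is the whole space.

At the origin, the normals to the curve $\xi_1=\xi_2^3$ and to the
hypersurface $\xi_1=(x_2-\xi_2)^3$, which is $\graph\Kmap$ in case (2),
lie on the $\xi_1$-axis. In both cases, therefore, every vector on the
right side of \eqref{eq:uderzo} has $\xi_2$-component $1$, and the
inclusion fails for all $\lambda>0$.
\end{example}

It remains to consider \cite[Theorem 3.10]{Uder23}, where, under
smoothness and concavity assumptions, $\partial\nu(\bar w)$ is replaced by
an outer estimate. Write $A_z$ for the derivative of $f(\cdot,\cdot,z)$ at
$\bar w$, $A_z^*$ for its adjoint, and $C^\ominus$ for the negative dual
cone of $C$. Let $Z_\epsilon$ be the set of maximizers of
$z\mapsto\dist{f(\bar w,z)}{C}$ on $\Kmap(\bar\xi)+\epsilon\Uball$. With
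$\rho$ and $\ell_f$ as below, the estimate in question, from
\cite[Lemma 3.8]{Uder23}, is
$$
  E=\bigcap_{\epsilon\in(0,\rho/2)}\clco\left[
  \bigcup_{z\in Z_\epsilon}A_z^*(C^\ominus\cap\Uball)+\ell_f\Uball\right].
$$
The hypotheses of the next proposition are all contained in those of
\cite[Theorem 3.10]{Uder23}, and the conclusion is the same. It turns out
that optimality of $\bar w$ is not required.

\begin{proposition}[The condition for smooth data]
Let $\bar w\in F$ and $\rho,\gamma>0$, and put
$Z=\Kmap(\bar\xi)+\rho\Uball$. Suppose that:
\begin{itemize}
\item[(i)] $\varphi$ is Lipschitz around $\bar w$;
\item[(ii)] $\Kmap(\bar\xi)$ is bounded, and $f$ is $C^1$ on an open set
containing $\{\bar w\}\times Z$;
\item[(iii)] for some $z\in Z$, the map $A_z$ is onto and
$f(\cdot,\cdot,z)$ is Lipschitz around $\bar w$ with constant $\ell_f$.
\end{itemize}
Then \eqref{eq:uderzo} holds for some $\lambda>0$, with $E$ in place of
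$\partial\nu(\bar w)$.
\end{proposition}

\begin{proof}
By (ii) and compactness, $Z_\epsilon\ne\varnothing$ for each
$\epsilon\in(0,\rho/2)$. As $\nullv\in C^\ominus\cap\Uball$, it follows
that $E\supseteq\ell_f\Uball$. By (iii), $\ell_f\ge\|A_z\|>0$. Choose
$a\in\partial\varphi(\bar w)$, which exists by (F2), and
$\lambda>\gamma\|a\|/\ell_f$. Then $-a\in(\lambda/\gamma)E$, while the
normal cone term and the coderivative term both contain $\nullv$.
\end{proof}


\end{document}
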